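# Can a Random Projection Beat the Best Columns? Nyström Sampling versus Gaussian Sketching on Every Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric positive semi-definite (SPSD) matrix can be approximated from $\ell$ of its columns or from $\ell$ Gaussian mixtures of its columns. We ask whether, on some matrix, the mixtures are more accurate on average than every choice of columns. In the spectral and trace norms they never are: for each matrix and each $\ell$, some $\ell$ columns have error at most the expected Gaussian error. In every other Schatten norm, including the Frobenius norm, they can be, even when the columns are given a constant fraction more samples. This advantage is bounded, since one set of $\ell$ columns is within a factor $13$ of the Gaussian sketch in all unitarily invariant norms at once. The main tool is an inequality for random matrices: the expected ordered eigenvalues of a uniformly random compression of a symmetric matrix majorize the zeros of the expected characteristic polynomial.

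## 1. Introduction

Gittens and Mahoney [GM] placed column sampling and random projection in one model for SPSD approximation, and compared them in the spectral, Frobenius, and trace norms. In their experiments the better method varied with the matrix, the norm, and the number of samples.

When sampling loses such a comparison, there are two possible explanations. The sampler may have missed the good columns. Or the matrix may have no columns as good as random mixtures, in which case no sampler could have won. Worst-case bounds cannot separate these explanations, because two upper bounds do not say which error is smaller on a given input. We therefore compare the errors themselves, on the same matrix and with the same number of samples.

We make four contributions.

- First, we prove that the best $\ell$ columns are at least as accurate as a Gaussian sketch of size $\ell$, in the spectral norm and in the trace norm. There is no constant factor, no oversampling, and no assumption on the matrix (Theorems 2 and 5).
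- Second, we show that these are the only Schatten norms with this property (Theorem 1).
- Third, we find one set of $\ell$ columns that loses at most a factor $13$ in every unitarily invariant norm (Theorems 3 and 5).
- Fourth, we prove the majorization inequality for random compressions on which the first and third results rest (Theorem 4). Its proof combines a Pólya urn with a maximum principle.

Section 2 gives background and states the combined result. Section 3 treats examples, including those on which projection wins. Section 4 proves the general bounds, and Section 5 discusses them.

## 2. Notation, Preliminaries, and Related Prior Work

### 2.1. Notation

Let $A$ be a real $n\times n$ SPSD matrix of rank $r$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We assume $1\le\ell<r$, since both methods recover $A$ exactly when $\ell\ge r$.

For a sketching matrix $S$, the model of [GM] approximates $A$ by $CW^\dagger C^T$, where $C=AS$ and $W=S^TAS$. By [GM, Lemma 1], the residual is
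$$R(A,S)=A-CW^\dagger C^T=A^{1/2}(I-P_{A^{1/2}S})A^{1/2},$$
where $P_M$ is the orthogonal projector onto the range of $M$. We write $R_J$ for the residual when $S$ consists of the coordinate vectors $e_j$, $j\in J$. We write $R_G$ when $S=G$ is an $n\times\ell$ matrix of independent standard Gaussians.

The spectral, Frobenius, and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_\star$. The Schatten $p$-norm is $\|\cdot\|_{S_p}$, and $\|\cdot\|$ denotes any unitarily invariant norm. The $j$th elementary symmetric polynomial is $\sigma_j$.

The harmonic mean of a positive random variable $Y$ is $\mathbb H\,Y=(\mathbb E\,Y^{-1})^{-1}$. By Jensen's inequality,
$$\mathbb H\,Y\le(\mathbb E\,Y^\alpha)^{1/\alpha}\qquad\text{for all }\alpha>0.\tag{1}$$

### 2.2. Preliminaries

**Residuals.** We have $x^TR(A,S)x=\min_y\,(x-Sy)^TA(x-Sy)$. Hence $0\preceq R(A,S)\preceq A$, and
$$R(R(A,S),S')=R(A,[S\ \,S']).\tag{2}$$
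Suppose $A$ is invertible, and let $V$ be an orthonormal basis of $\operatorname{range}(S)^\perp$. Then $I-P_{A^{1/2}S}=P_{A^{-1/2}V}$, so
$$R(A,S)=V(V^TA^{-1}V)^{-1}V^T.\tag{3}$$

**Majorization.** We write $x\prec y$ if $x$ and $y$ have the same sum and, for each $k$, the $k$ smallest entries of $x$ sum to at least as much as the $k$ smallest entries of $y$. We use three standard facts.

- If $x\prec y$, then $\Psi(x)\le\Psi(y)$ for every symmetric convex $\Psi$ [Bh].
- If $M,M'$ are SPSD and $\sum_{i\le k}\lambda_i(M)\le\sum_{i\le k}\lambda_i(M')$ for all $k$, then $\|M\|\le\|M'\|$ in every unitarily invariant norm (Ky Fan dominance [Bh]).
- A symmetric convex function of the eigenvalues is a convex function of a symmetric matrix (Davis's theorem [Da]).

Symmetric convex functions are always defined on a power of an open interval that contains the spectra in question. In particular, they are continuous.

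**Compressions.** The compression of a symmetric matrix $B$ to a subspace with orthonormal basis $V$ is $V^TBV$. If $y$ is a unit vector, the compression of $\operatorname{diag}(b_1,\dots,b_d)$ to $y^\perp$ has characteristic polynomial
$$q_w(x)=\sum_{a=1}^d w_a\prod_{c\ne a}(x-b_c),\qquad w_a=y_a^2.\tag{4}$$

Let $Db\in\mathbb R^{d-1}$ list the critical points of $\prod_a(x-b_a)$ in increasing order. By (4), $Db$ is the spectrum of the compression of $\operatorname{diag}(b)$ to $\mathbf 1^\perp$. Thus $Db$ interlaces $b$. The map $D$ is entrywise nondecreasing, commutes with adding a constant to all entries, and preserves the average of the entries. By Davis's theorem, $\Psi\circ D$ is symmetric and convex whenever $\Psi$ is.

**The reference spectrum.** Let $f_A(z)=\det(I+zA)$. For $0\le j<r$, define $\rho^{(j)}_1(A)\ge\dots\ge\rho^{(j)}_{r-j}(A)>0$ by
$$\frac{f_A^{(j)}(z)}{f_A^{(j)}(0)}=\prod_i\bigl(1+z\rho_i^{(j)}(A)\bigr),\tag{5}$$
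and pad this list with zeros to length $n$. Equivalently,
$$\rho_i^{(j)}(A)=1/(D^jb)_i\quad(i\le r-j),\qquad b=(1/\lambda_1,\dots,1/\lambda_r).\tag{6}$$
Interlacing and monotonicity of $D$ give
$$\rho^{(j)}_{i+1}(A)\le\rho^{(j+1)}_i(A),\qquad
\rho^{(j)}_i(A')\le\rho^{(j)}_i(A)\ \text{ if }0\preceq A'\preceq A,\tag{7}$$
whenever the terms are defined. For singular matrices, the second inequality follows by adding $\epsilon I$ to both and letting $\epsilon\to0$ in (5).

We abbreviate
$$\rho_i=\rho_i^{(\ell)}(A),\qquad \Delta=\operatorname{diag}(\rho_1,\dots,\rho_n),\qquad
T=\operatorname{Tr}\Delta=(\ell+1)\frac{\sigma_{\ell+1}(\lambda)}{\sigma_\ell(\lambda)}.$$

### 2.3. Related Prior Work

Most analyses compare each method with the best rank-$k$ approximation. In the trace norm, volume sampling has expected error exactly $T$ [DRVW], which is at most $\frac{\ell+1}{\ell+1-k}$ times the rank-$k$ optimum [GS]. For Gaussian sketches the corresponding factor is $\frac{\ell-1}{\ell-1-k}$ [HMT]. Epperly and Webber [EW] recently showed that its exact worst-case value is $\frac{r-\ell}{r-k}\cdot\frac{\ell-1}{\ell-1-k}$. These results do not order the two methods on a fixed input.

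Closer descriptions are known under additional assumptions. Dereziński, Liang, Liao, and Mahoney [DLLM] give an approximate formula for the Gaussian trace error when the stable rank is large. Yang [Ya] shows that uniform column sampling asymptotically matches the mean Gaussian trace error for typical Haar-distributed eigenvectors.

The comparisons we know that hold for all inputs extract columns from a given rank-$\ell$ approximation. Maximum-volume selection loses a factor $1+\ell(n-\ell)$ in the spectral norm of the SPSD residual [GE]. The methods of Osinsky [Os] and of Cortinovis and Kressner [CK] lose a factor $\ell+1$ in its trace norm. Those results apply to arbitrary approximations. Table 1 shows what is gained when the competitor is a Gaussian sketch.

| Source | Spectral | Trace | Schatten $p$, $1<p<\infty$ | All unitarily invariant norms, one $J$ |
|---|---|---|---|---|
| [GE] | $1+\ell(n-\ell)$ | – | – | – |
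| [Os], [CK] | – | $\ell+1$ | – | – |
| This work | $1$, sharp | $1$, sharp | $13$; $1$ is impossible | $13$ |

*Table 1. Factors $K$ such that every $A$ has a set $J$ of $\ell$ columns with $\|R_J\|\le K\,\mathbb E\|R_G\|$.*

The closest result on the sampling side is due to Cai, Xu, and Xu [CXX, Theorem 1.3]. Using the interlacing method of Marcus, Spielman, and Srivastava [MSS1], they find $J$ with $\|R_J\|_2\le\rho_1$. Our Theorem 2 modifies their argument to control the trace as well. Our Lemma 1 is a known barrier estimate for differentiation; see [MSS2, Ra].

On the projection side, Gorin and Marcus [GoM] identify $D^\ell b$ as the zeros of the expected characteristic polynomial of a random compression, and as the $\beta\to\infty$ limit of the $\beta$-corners process. Majorization between deterministic vectors of roots appears in [Ma, Ra]. We know of no earlier result that orders $D^\ell b$ against the expected eigenvalues, as Theorem 4 does.

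### 2.4. An Overview of the Bounds

**Main Theorem.**

**(a)** *For every SPSD matrix $A$ and every $1\le \ell<\operatorname{rank}A$,*
$$\min_{|J|=\ell}\|R_J\|_\xi\ \le\ \mathbb H\,\|R_G\|_\xi\ \le\ \mathbb E\,\|R_G\|_\xi\qquad\text{for }\xi\in\{2,\star\}.$$

**(b)** *For every such $A$ and $\ell$, there is one set $J$ of size $\ell$ with $\|R_J\|\le13\,\mathbb H\,\|R_G\|$ in every unitarily invariant norm.*

**(c)** *For each $1<p<\infty$ there is an $\eta>0$ such that, for every $\ell\ge1$, some positive definite $A$ satisfies*
$$\mathbb E\,\|R_G\|_{S_p}<\min_{|J|\le(1+\eta)\ell}\|R_J\|_{S_p}.$$

Part (c) follows from Theorem 1 and Jensen's inequality. For the other parts we place $\Delta$ between the two methods. Theorems 2 and 3 find columns whose error is at most $\|\Delta\|_\xi$ and $13\|\Delta\|$, respectively. Theorem 5 shows that $\|\Delta\|\le\mathbb H\,\|R_G\|$.

**Remark.** Part (a) also applies to a rectangular matrix $X$. If $A=X^TX$, then $R(A,S)=X^T(I-P_{XS})X$. Writing $X_J$ for a column submatrix and using (1) with $\alpha=1/2$, we get
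$$\min_{|J|=\ell}\|X-P_{X_J}X\|_\xi\le\mathbb E\,\|X-P_{XG}X\|_\xi\qquad\text{for }\xi\in\{2,F\}.$$
Every bound on the expected error of the basic randomized SVD in these norms is therefore a bound for column subset selection, with the same constants.

## 3. Illustrative Matrices

We begin with matrices on which both methods can be evaluated analytically.

### 3.1. A Tie, and a Large Win for Sampling

Let $A=(I-\gamma yy^T)^{-1}$, where $y$ is a unit vector and $0<\gamma<1$. By (3),
$$\|R(A,S)\|_2^{-1}=1-\gamma\|V^Ty\|_2^2.$$
For a Gaussian sketch, $\mathbb E\|V^Ty\|_2^2=1-\ell/n$. Hence
$$\mathbb H\,\|R_G\|_2=(1-\gamma+\gamma\ell/n)^{-1}.$$

If $y=\mathbf 1/\sqrt n$, every set of $\ell$ columns has exactly this spectral error. So the first inequality in part (a) is attained for all $n$, $\ell$, and $\gamma$. When $A=I$, both inequalities are attained in both norms.

If instead $y=e_1$, any set containing the first column has spectral error $1$, while $\mathbb H\,\|R_G\|_2\to n/\ell$ as $\gamma\to1$. Thus the spectral inequality cannot be reversed with a constant factor.

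### 3.2. A Win for Projection

We now build a matrix with two kinds of columns that are equally useful, but whose mixtures are more useful than either.

**Theorem 1.** *Let $1<p<\infty$. There is an $\eta>0$ such that, for every $\ell\ge1$, some positive definite $A$ satisfies $\mathbb E\operatorname{Tr}R_G^p<\operatorname{Tr}R_J^p$ for all $J$ with $|J|\le(1+\eta)\ell$.*

*Proof.* Call $\operatorname{Tr}A^p-\operatorname{Tr}R(A,S)^p$ the *gain* of $S$. For $0<\beta<1$, put
$$K=\frac12\begin{pmatrix}1+\beta&1-\beta\\1-\beta&1+\beta\end{pmatrix},\qquad h=\frac{2\beta}{1+\beta},\qquad c=(1+\beta^p-h^p)^{1/p}.$$
Since $2^p-1>p$, we can fix $\beta$ so small that $\beta<h<c<1$ and $h^p-\beta^p>p\beta^p$. Then
$$1-c\ge(1-c^p)/p>\beta^p.\tag{8}$$
Let $A$ be a direct sum of copies of $K$ and copies of the $1\times1$ matrix $(c)$.

*Columns.* The gain of a column set is additive over blocks. The eigenvalues of $K$ are $1$ and $\beta$, and selecting one of its columns leaves a residual with the single nonzero eigenvalue $h$. So the first column of a copy of $K$ gains $c^p$, and the second gains $h^p<c^p$. A scalar block gains $c^p$. Hence $J$ gains at most $|J|c^p$.

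*Gaussian mixtures.* Fix $\tau\in(0,1)$. Let the numbers of blocks tend to infinity, with the copies of $K$ carrying a limiting fraction $\tau$ of $\operatorname{Tr}A$. Put
$$\Lambda=\operatorname{diag}(1,c,\beta),\qquad w=\Bigl(\frac{\tau}{1+\beta},\ 1-\tau,\ \frac{\tau\beta}{1+\beta}\Bigr).$$
In an eigenbasis of $A$, the sketch splits into three Gaussian blocks $G_a$, one for each eigenvalue. Write $G_a=Q_aM_a$, where $M_a=(G_a^TG_a)^{1/2}$. The ranges of the $Q_a$ span an invariant subspace of $A$ that contains the range of $G$. Thus the gain of $G$ equals the gain of the stacked sketch $(M_1;M_2;M_3)$ on $\Lambda\otimes I_\ell$.

After division by $(\operatorname{Tr}A)^{1/2}$, this sketch converges in probability to $(\Lambda^{-1/2}\sqrt w)\otimes I_\ell$. The gain is bounded, and it is continuous at this limit, which has full column rank. The expected gain therefore tends to $\ell\,\Gamma(\tau)$, where
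$$\Gamma(\tau)=1+c^p+\beta^p-\mu_-^p-\mu_+^p$$
and $\mu_\pm$ are the eigenvalues of the compression of $\Lambda$ to $(\sqrt w)^\perp$.

At $\tau=0$ we have $\mu_-=\beta$ and $\mu_+=1$, so $\Gamma(0)=c^p$. Implicit differentiation of (4) at these simple zeros gives
$$\mu_-'(0)=\frac{\beta(c-\beta)}{1+\beta},\qquad \mu_+'(0)=-\frac{1-c}{1+\beta}.$$
By (8),
$$\Gamma'(0)=\frac p{1+\beta}\bigl[(1-c)-\beta^p(c-\beta)\bigr]>0.$$
Choose $\tau,\eta>0$, depending only on $p$, such that $\Gamma(\tau)>(1+\eta)c^p$. With sufficiently many blocks, the expected gain of $G$ exceeds $(1+\eta)\ell c^p$. ∎

## 4. Theoretical Aspects of the Comparison

Section 4.1 bounds the error of well-chosen columns from above in terms of $\Delta$. Section 4.2 bounds the Gaussian error from below in terms of the same matrix.

### 4.1. Deterministic Error Bounds for Column Selection

#### 4.1.1. Spectral and Trace Norm Bounds

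**Theorem 2.** *For each $\theta\in(0,1)$ there is a set $J$ of size $\ell$ with*
$$\|R_J\|_2\le\frac{\rho_1}{\theta}\qquad\text{and}\qquad\|R_J\|_\star\le\frac{-\ln(1-\theta)}{\theta}\,T.$$
*In particular, $\min_{|J|=\ell}\|R_J\|_\xi\le\|\Delta\|_\xi$ for $\xi\in\{2,\star\}$.*

*Proof.* Put $g_{A,j}(z)=\prod_i(1-z\rho^{(j)}_i(A))$. We show by induction on $\ell\ge0$ that, if $\operatorname{rank}A>\ell$ and $0<z<1/\rho_1^{(\ell)}(A)$, then some set $J$ of size $\ell$ satisfies
$$\|R_J\|_2<1/z\qquad\text{and}\qquad\det(I-zR_J)\ge g_{A,\ell}(z).\tag{9}$$
The case $\ell=0$ is immediate. Enlarging $J$ preserves (9), so it suffices to find a set of size at most $\ell$.

Let $\ell\ge1$. For each $i$ with $A_{ii}>0$, the matrix $A_i=R(A,e_i)=A-Ae_ie_i^TA/A_{ii}$ has rank $r-1$. The matrix determinant lemma gives
$$A_{ii}f_{A_i}(z)=f_A(z)\bigl[A(I+zA)^{-1}\bigr]_{ii}.$$
The right side vanishes when $A_{ii}=0$. Summing over $i$ gives $\sum_iA_{ii}f_{A_i}=f_A'$. Differentiating $\ell-1$ more times and normalizing at $0$, we see that $g_{A,\ell}$ is a convex combination of the polynomials $g_{A_i,\ell-1}$. We can therefore choose $i$ with
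$$g_{A_i,\ell-1}(z)\ge g_{A,\ell}(z)>0.$$
By (7),
$$\rho_2^{(\ell-1)}(A_i)\le\rho_2^{(\ell-1)}(A)\le\rho_1^{(\ell)}(A)<1/z.$$
So all factors of $g_{A_i,\ell-1}(z)$ after the first are positive. The product is positive, so the first factor is positive too; that is, $z<1/\rho_1^{(\ell-1)}(A_i)$. The induction hypothesis for $A_i$, together with (2), proves (9).

Now take $z=\theta/\rho_1$. The spectral bound is the first part of (9). By convexity, $-\ln(1-\theta x)\le-x\ln(1-\theta)$ for $x\in[0,1]$. Therefore
$$z\operatorname{Tr}R_J\le-\ln\det(I-zR_J)\le-\sum_i\ln(1-\theta\rho_i/\rho_1)\le-\ln(1-\theta)\,\frac T{\rho_1},$$
which is the trace bound. Letting $\theta\to1$ and $\theta\to0$ gives the last assertion. ∎

**Remark.** The two limiting cases are the bounds of [CXX] and [DRVW]. We need an intermediate $\theta$ for the next result.

#### 4.1.2. Bounds in All Unitarily Invariant Norms

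Control of the spectral and trace norms does not in general control the norms between them. It does here, because the reference spectrum has a regular shape and because $R_J\preceq A$. We establish the regularity in two lemmas.

Call a pair $(z,t)$ with $t>0$ *admissible* for $b\in\mathbb R^d$ if $z+b_a>0$ for all $a$ and $\sum_a(z+b_a)^{-1}\le t$.

**Lemma 1** (see [MSS2, Ra]). *If $d\ge2$ and $(z,t)$ is admissible for $b$, then $(z-1/t,\,t)$ is admissible for $Db$.*

*Proof.* Put $x_a=1/(t(z+b_a))$ and $z'=z-1/t$. The $x_a$ are positive and sum to at most $1$, so each is less than $1$. Hence $z'+b_a>0$ for all $a$, and by interlacing $z'+(Db)_i>0$ for all $i$.

Put $y_a=1/(t(z'+b_a))=x_a/(1-x_a)$ and $f(z)=\prod_a(z+b_a)$. Then
$$\sum_i\frac1{z'+(Db)_i}=\frac{f''(z')}{f'(z')}=t\,\frac{(\sum y_a)^2-\sum y_a^2}{\sum y_a}.$$
This is at most $t$, because the Cauchy–Schwarz inequality gives $(\sum y_a)^2\le(\sum x_a)\sum y_a(1+y_a)$. ∎

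**Lemma 2.** *Put $L=\ell+1$, $u=T/L$, and $H_k=\rho_1+\dots+\rho_k$. There is a $\delta\in[0,1)$ such that, with $m=(1-\delta)L$, the following hold for all $1\le k\le n$:*
$$H_k\ge\sum_{i\le k}\frac{\lambda_iu}{\lambda_i+u},\tag{10}$$
$$\rho_1\le2(1+\delta)\frac Tm,\tag{11}$$
$$H_k\ge\delta\,T\,\frac{k-1}{m+k-1}.\tag{12}$$

*Proof.* Let $b$ be as in (6). For (10) we may assume $k\le r$. Form $b(\epsilon)$ by adding $\epsilon>0$ to $b_1,\dots,b_k$. By the properties of $D$, the increments
$$d_i=(D^\ell b(\epsilon))_i-(D^\ell b)_i$$
lie in $[0,\epsilon]$ and sum to $(r-\ell)k\epsilon/r\le k\epsilon$. The product of the entries of $D^\ell b$ is $\sigma_{r-\ell}(b)/\binom r\ell$. Hence
$$\ln\frac{\sigma_{r-\ell}(b(\epsilon))}{\sigma_{r-\ell}(b)}=\sum_i\ln(1+\rho_id_i)\le\sum_i\rho_id_i\le\epsilon H_k.$$
Divide by $\epsilon$ and let $\epsilon\to0$. With the subscript $-i$ denoting deletion of the $i$th entry, we get
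$$H_k\ge\sum_{i\le k}\frac{\sigma_{r-\ell-1}(b_{-i})}{\sigma_{r-\ell}(b)}=\sum_{i\le k}\lambda_i\frac{\sigma_\ell(\lambda_{-i})}{\sigma_\ell(\lambda)}.$$
Fix $i$ and write $\alpha_j=\sigma_j(\lambda_{-i})$. Newton's inequality $\alpha_{\ell-1}\alpha_{\ell+1}\le\alpha_\ell^2$ gives
$$u=\frac{\alpha_{\ell+1}+\lambda_i\alpha_\ell}{\alpha_\ell+\lambda_i\alpha_{\ell-1}}\le\frac{\alpha_\ell}{\alpha_{\ell-1}},
\qquad\text{so}\qquad
\frac{\sigma_\ell(\lambda_{-i})}{\sigma_\ell(\lambda)}=\frac{\alpha_\ell}{\alpha_\ell+\lambda_i\alpha_{\ell-1}}\ge\frac u{u+\lambda_i}.$$
This proves (10).

Next let $N(z)=\sum_a z/(z+b_a)$. Taking $k=r$ in (10) gives $N(1/u)\le L$. Define
$$m=\frac{N'(1/u)}u=\sum_i\frac{\lambda_iu}{(\lambda_i+u)^2},\qquad\delta=1-\frac mL.$$
Then $0<m\le N(1/u)\le L$. Since $N$ is concave on $(0,\infty)$, we have $N(s/u)\le L+(s-1)m$ for $s>0$. Thus the pair
$$z=\frac su,\qquad t=\frac{L+(s-1)m}z$$
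is admissible for $b$. By Lemma 1, $(z-j/t,\,t)$ is admissible for $D^jb$ for every $j<r$.

For (11), take $s=1/2$ and $j=\ell$, so that $t=u(2L-m)=(1+\delta)T$. Admissibility implies $z-\ell/t+1/\rho_1\ge1/t$. Hence $1/\rho_1\ge(L-zt)/t=m/(2t)$.

For (12), we may assume $\ell+k<r$, since otherwise $H_k=T$. Take $j=\ell+k=L+k-1$ and $s=1+(k-1)/m$. Then $z-j/t=0$, and admissibility reads
$$\sum_i\rho_i^{(\ell+k)}(A)\le t=\frac{um(L+k-1)}{m+k-1}.$$
By (7), the left side is at least $T-H_k$. Therefore
$$H_k\ge uL-t=\frac{u(L-m)(k-1)}{m+k-1},$$
which is (12). ∎

**Theorem 3.** *There is a set $J$ of size $\ell$ with $\|R_J\|\le13\|\Delta\|$ in every unitarily invariant norm.*

*Proof.* Apply Theorem 2 with $\theta=1-1/\mathrm e$, and put $c_0=1/\theta<1.582$. The eigenvalues $\nu_1\ge\nu_2\ge\cdots$ of $R_J$ satisfy
$$\nu_1\le c_0\rho_1,\qquad\sum_i\nu_i\le c_0T,\qquad\nu_i\le\lambda_i.$$
By Ky Fan dominance, it suffices to show that $\sum_{i\le k}\nu_i\le13H_k$ for all $k$. Take $\delta$ and $m$ from Lemma 2, and put $\kappa=2(1+\delta)$.

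Suppose $\delta\ge0.58$. Put $x=(k-1)/m$. Using (11), the inequality $\min(1,\kappa x)\le(1+\kappa)\frac{x}{1+x}$, and (12), we obtain
$$\sum_{i\le k}\nu_i\le c_0\bigl[\rho_1+T\min(1,\kappa x)\bigr]\le c_0\Bigl[1+\frac{1+\kappa}\delta\Bigr]H_k=c_0\Bigl[3+\frac3\delta\Bigr]H_k\le13H_k.$$

Suppose instead $\delta<0.58$. Then (11) gives $\nu_1\le c_0\kappa u/(1-\delta)\le12u$. Hence
$$\nu_i\le\min(\lambda_i,12u)\le13\,\frac{\lambda_iu}{\lambda_i+u},$$
and (10) completes the proof. ∎

### 4.2. Stochastic Lower Bounds for Gaussian Sketches

By (3), the nonzero eigenvalues of a Gaussian residual are the reciprocals of the eigenvalues of a random compression of $A^{-1}$. We first study compression to a hyperplane. By (4), this means comparing the zeros of $q_w$ for Dirichlet weights with its zeros for equal weights.

Partial sums of these zeros are in general neither convex nor concave in $w$, so Jensen's inequality does not apply directly. We instead move from equal weights to Dirichlet weights along a Pólya urn, and prove an inequality for each draw.

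#### 4.2.1. One Draw from the Urn

Fix $b_1<\dots<b_d$ with $d\ge2$. For nonzero $w\in[0,\infty)^d$, put $|w|=\sum_aw_a$, and let $\mu_1(w)\le\dots\le\mu_{d-1}(w)$ be the zeros of $q_w$. They are continuous in $w$, are unchanged by rescaling $w$, and satisfy $b_i\le\mu_i(w)\le b_{i+1}$. When all $w_a>0$, these inequalities are strict, and the zeros are simple and smooth in $w$.

**Lemma 3.** *For every such $w$, every $t\ge0$, and every symmetric convex $\Psi$,*
$$\Psi(\mu(w))\le\sum_{a=1}^d\frac{w_a}{|w|}\,\Psi\bigl(\mu(w+te_a)\bigr).$$

*Proof.* By convexity it suffices to prove
$$\mu(w)\prec\sum_a\frac{w_a}{|w|}\,\mu(w+te_a).\tag{13}$$
From (4), $\sum_i\mu_i(w)=\sum_ab_a-\langle w,b\rangle/|w|$. Also,
$$\sum_a\frac{w_a}{|w|}\cdot\frac{\langle w,b\rangle+tb_a}{|w|+t}=\frac{\langle w,b\rangle}{|w|}.$$
So the two vectors in (13) have the same sum. This proves the case $d=2$, and we proceed by induction on $d$.

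Let $d\ge3$ and fix $1\le k\le d-2$. Put $F=\mu_1+\dots+\mu_k$ and
$$v(w,t)=\sum_aw_a\bigl[F(w+te_a)-F(w)\bigr],\qquad v(0,t)=0.$$
Both vectors in (13) are in increasing order, so we must show $v\le0$. Since $F$ is bounded, $v$ is continuous on the closed orthant $[0,\infty)^{d+1}$. It is homogeneous of degree one in $(w,t)$.

*Step 1: $v\le0$ on the boundary of the orthant.* If $t=0$ or $w=0$, then $v=0$. Suppose $w\ne0$ and $w_c=0$ for some $c$. Then $q_w$, and every $q_{w+te_a}$ with $a\ne c$, equals $x-b_c$ times the corresponding polynomial for the other $d-1$ nodes.

Apply the induction hypothesis with $\Psi(x)=\sum_i\varphi(x_i)$, where $\varphi(x)=\max(b_{k+1}-x,0)$. Adding $\varphi(b_c)$ to both sides gives
$$\sum_i\varphi(\mu_i(w))\le\sum_a\frac{w_a}{|w|}\sum_i\varphi\bigl(\mu_i(w+te_a)\bigr).$$
By interlacing, $\sum_i\varphi(\mu_i(w'))=kb_{k+1}-F(w')$ for every $w'$. The last display therefore says that $v(w,t)\le0$.

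*Step 2: a differential equation in the interior.* Write $\partial_a=\partial/\partial w_a$ and $\mathcal L=\sum_aw_a\partial_a^2$. Fix one zero $\mu=\mu_i(w)$, and put
$$y_a=\frac1{b_a-\mu},\qquad s_j=\sum_aw_ay_a^j.$$
The equation for $\mu$ is $s_1=0$. Differentiating it twice gives
$$\partial_a\mu=-\frac{y_a}{s_2},\qquad\partial_a^2\mu=\frac{2y_a^3}{s_2^2}-\frac{2s_3y_a^2}{s_2^3}.$$
Multiply each identity by $w_a$ and sum over $a$. Both sums vanish, so
$$\sum_aw_a\partial_aF=0\qquad\text{and}\qquad\mathcal LF=0.$$
In particular, $\mathcal L(|w|F)=0$.

Now let $F_a(w,t)=F(w+te_a)$, so that $\partial_aF_a=\partial_tF_a$. The identity $\mathcal LF=0$ at the point $w+te_a$ reads $\mathcal LF_a+t\,\partial_t^2F_a=0$. Hence
$$\mathcal L(w_aF_a)=w_a\mathcal LF_a+2w_a\partial_aF_a=w_a\bigl(-t\,\partial_t^2F_a+2\,\partial_tF_a\bigr).$$
Summing over $a$ yields
$$\sum_aw_a\,\partial_a^2v+t\,\partial_t^2v=2\,\partial_tv.\tag{14}$$

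*Step 3: a maximum principle.* Let $M$ be the maximum of $v$ on the simplex $|w|+t=1$, and suppose $M>0$. By Step 1, it is attained at a point whose coordinates are all positive. By homogeneity, $v-M(|w|+t)\le0$ on the whole orthant, with equality at that point. There we have $\partial_tv=M$, while all pure second derivatives of $v$ are nonpositive. So the left side of (14) is nonpositive and the right side is positive. This contradiction shows that $v\le0$. ∎

#### 4.2.2. Random Compressions

**Theorem 4.** *Let $B$ be a real symmetric $d\times d$ matrix with spectrum $b$, and let $1\le\ell<d$. Let $\mu^{(\ell)}$ be the ordered spectrum of its compression to a uniformly random subspace of codimension $\ell$. Then*
$$\Psi(D^\ell b)\le\mathbb E\,\Psi(\mu^{(\ell)})$$
*for every symmetric convex $\Psi$. In particular, $D^\ell b\prec\mathbb E\,\mu^{(\ell)}$.*

*Proof.* First let $\ell=1$. By continuity we may assume that the $b_a$ are distinct. The squared coordinates of a uniformly random unit vector have the Dirichlet$(\frac12,\dots,\frac12)$ law. By (4), $\mu^{(1)}$ is distributed as $\mu(\omega)$, where $\omega$ has this law.

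Start from $w^0=(\frac12,\dots,\frac12)$, and let $w^{s+1}=w^s+e_a$ with probability $w^s_a/|w^s|$. The Pólya urn theorem [BM] states that $w^s/|w^s|$ converges almost surely to a Dirichlet vector with parameter $w^0$. By Lemma 3, $\mathbb E\,\Psi(\mu(w^s))$ is nondecreasing in $s$. Bounded convergence gives
$$\Psi(Db)=\Psi(\mu(w^0))\le\mathbb E\,\Psi(\mu(\omega)).$$

For $\ell>1$, generate the subspace by choosing a uniform hyperplane and then a uniform subspace of codimension $\ell-1$ inside it. Apply the result for $\ell-1$ conditionally on the hyperplane. Then apply the result for $\ell=1$ to the symmetric convex function $\Psi\circ D^{\ell-1}$. This gives
$$\mathbb E\,\Psi(\mu^{(\ell)})\ge\mathbb E\,\Psi(D^{\ell-1}\mu^{(1)})\ge\Psi(D^\ell b).$$
For the last assertion, take $\Psi$ to be minus the sum of the $k$ smallest entries, and also plus or minus the sum of all entries. ∎

**Remark.** The vector $D^\ell b$ lists the zeros of the expected characteristic polynomial of the compression [GoM, Theorem 1.1]. So the expected largest eigenvalue is at least the largest of these zeros, and the expected smallest eigenvalue is at most the smallest. Starting the urn from $(1,\dots,1)$ proves the same theorem for complex Hermitian matrices.

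#### 4.2.3. Gaussian Sketches

**Theorem 5.** *In every unitarily invariant norm, $\|\Delta\|\le\mathbb H\,\|R_G\|$.*

*Proof.* Write $A=U\Lambda U^T$, where $U$ has $r$ orthonormal columns and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Then $R_G=U\,R(\Lambda,U^TG)\,U^T$, and $U^TG$ is a standard Gaussian matrix. By (3), the nonzero eigenvalues of $R_G$ are the reciprocals of the entries of $\mu^{(\ell)}$ for $B=\Lambda^{-1}$.

For $x\in(0,\infty)^{r-\ell}$, put
$$\Phi(x)=\bigl\|\operatorname{diag}(1/x_1,\dots,1/x_{r-\ell},0,\dots,0)\bigr\|^{-1}.$$
This function is positive, symmetric, and homogeneous of degree one. A unitarily invariant norm is convex and entrywise nondecreasing on nonnegative diagonal matrices, so $1/\Phi$ is convex. Hence the set $\{\Phi\ge1\}$ is convex.

This set contains $x/\Phi(x)$ and $y/\Phi(y)$, and therefore also $(x+y)/(\Phi(x)+\Phi(y))$. Thus $\Phi(x+y)\ge\Phi(x)+\Phi(y)$, and $\Phi$ is concave. Theorem 4 with $\Psi=-\Phi$, together with (6), gives
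$$\mathbb E\,\|R_G\|^{-1}=\mathbb E\,\Phi(\mu^{(\ell)})\le\Phi(D^\ell b)=\|\Delta\|^{-1}.\qquad∎$$

Theorems 2 and 5 prove part (a) of the Main Theorem. Theorems 3 and 5 prove part (b).

## 5. Discussion and Conclusion

The three norms studied in [GM] give two different answers to our question. If a column sampler has larger mean spectral or trace error than a Gaussian sketch of the same size, then better columns exist, and the loss is due to the sampler. In the Frobenius norm the loss can be a property of the matrix. Even then, the best columns lose at most a constant factor.

These results concern accuracy and not cost. Once $z$ is fixed, the proof of Theorem 2 is a greedy algorithm that computes $O(n\ell)$ characteristic polynomials. It reads the whole matrix and is far more expensive than a Gaussian sketch. We make no claim that uniform or leverage-based sampling satisfies the same inequalities.

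Two questions remain open. First, the constant $13$ is not optimized, and we do not know the best constant even for the Frobenius norm. Second, our comparison covers the basic sketch $C=AS$. It would be useful to know whether part (a) holds for the power method of [GM], in which both methods use $C=A^qS$.

## References

[Bh] R. Bhatia. *Matrix Analysis.* Springer, 1997.

[BM] D. Blackwell and J. B. MacQueen. Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1, 1973.

[CXX] J.-F. Cai, Z. Xu, and Z. Xu. Interlacing polynomial method for the column subset selection problem. arXiv:2303.07984.

[CK] A. Cortinovis and D. Kressner. Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation. arXiv preprint, 2024.

[Da] C. Davis. All convex invariant functions of Hermitian matrices. *Arch. Math.* 8, 1957.

[DLLM] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653.

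[DRVW] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 2006.

[EW] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

[GM] A. Gittens and M. W. Mahoney. Revisiting the Nyström method for improved large-scale machine learning. arXiv:1303.1849.

[GoM] V. Gorin and A. W. Marcus. Crystallization of random matrix orbits. arXiv:1706.07393.

[GE] M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.* 17, 1996.

[GS] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.

[HMT] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[Ma] A. W. Marcus. Polynomial convolutions and (finite) free probability. arXiv:2108.07054.

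[MSS1] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.* 182, 2015.

[MSS2] A. W. Marcus, D. A. Spielman, and N. Srivastava. Finite free convolutions of polynomials. arXiv:1504.00350.

[Os] A. Osinsky. Close to optimal column approximation using a single SVD. arXiv preprint, 2023.

[Ra] M. Ravichandran. Principal submatrices, restricted invertibility and a quantitative Gauss–Lucas theorem. arXiv:1609.04187.

[Ya] Y. Yang. When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective. arXiv:2611.40805.
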